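# Block Variable Selection by Multivariate Group Orthogonal Matching Pursuit: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the consistency theorem of Lozano and Sindhwani for Multivariate Group Orthogonal Matching Pursuit. The noise is collected in one Gaussian matrix, and both the selection and the stopping behavior are read off one identity for the residual. The argument also weakens the hypotheses: the factor $\sqrt{pK}$ in the threshold becomes the square root of the largest block size, and the amplitude constant $\sqrt8$ becomes $2$. Taken literally, the printed theorem is false. Three conventions must be fixed, and its irrepresentability constant must be that of the vectorized design on which its original proof operates. We prove the theorem in this form and show that each adjustment is necessary. For the constant as printed, the sharp threshold is $\sqrt{2/\pi}$ rather than $1$.

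## 1 Introduction

A basic question about a greedy variable selection method is whether it stops at exactly the variables of the true model. Lozano and Sindhwani [4, Theorem 1] address this question for *Multivariate Group Orthogonal Matching Pursuit* (MGOMP), which selects blocks of a regression coefficient matrix. Their result draws on two lines of work.

The first concerns *Orthogonal Matching Pursuit*. Tropp [9] found the condition on the design that governs noiseless recovery. Zhang [10] treated noise by comparing the iterates with the least squares fit on the true support. His proof bounds the one-step decrease of the loss, converts this into a bound on the coefficient error at termination, and then counts the missing variables. Cai and Wang [1] instead project out the selected columns and use an eigenvalue lemma for the resulting Schur complement.

The second concerns *block sparsity*. Eldar, Kuppinger and Bölcskei [2] extended Tropp's argument to blocks. Fang and Li [3] added noise, and Lu, Wang and Chen [6] treated several outputs, both under coherence assumptions. Lozano, Świrszcz and Abe [5] extended Zhang's analysis to groups. The proof in [4] vectorizes the model and invokes Theorem 3 of [5], so it rests on all of that analysis.

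We seek a proof that (a) invokes no earlier recovery result and (b) loses nothing in strength. We keep the comparison with the fit on the true support [10, 5, 3], and we keep Tropp's duality bound for irrelevant variables, in the block form found in [3]. The simplification lies in the rest. The normal equations make the scores of the selected blocks zero, so the Gram matrix of the *whole* true support bounds the mean square score of the *missing* blocks directly. This is the one-line inequality (6) below. It yields an estimate of the type used in [1], and it removes the need for a loss-decrease lemma, a count at termination, or a Schur complement. The separate noise lemmas of [10, 5] become a single variance computation.

Section 2 contains the theorem and its complete proof. Section 3, on which the proof does not depend, shows why the constant printed in [4] has to be replaced.

## 2 Consistency of Block Selection in Multivariate Regression

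The model is $Y=X\bar A+E$, where $X\in\mathbb R^{n\times p}$ is fixed, $\bar A\in\mathbb R^{p\times K}$, and the rows of $E$ are independent $N(0,\Sigma)$. The inputs are covered by possibly overlapping groups $I$, each with $X_I^TX_I=\mathbf I$. The outputs are partitioned into groups $O_1,\dots,O_M$.¹ As in [4, Section 2.2], the positive definite precision estimate $C$ is block diagonal along the output groups.

A *block* is a pair $b=(I,O_k)$, and $B_b$ is the corresponding submatrix of a $p\times K$ matrix $B$. The matrix $\bar A$ is supported on a nonempty set $\mathcal M_{\rm good}$ of *good* blocks. All other blocks are *bad*. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

### 2.1 The MGOMP Procedure

The procedure starts from $\mathcal M=\emptyset$ and alternates two steps.

**Coefficient Estimation:** Let $A$ minimize the loss $\|(Y-XA)C^{1/2}\|^2$ over matrices supported on $\mathcal M$, and put $R=Y-XA$. The normal equations say that $(X^TRC)_b=0$ for $b\in\mathcal M$. Since $C$ is block diagonal and invertible, they are equivalent to

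$$(X^TR)_b=0\qquad(b\in\mathcal M).\tag{1}$$

**Block Selection:** Give each block the score $\gamma_b=\|(X^TRC^{1/2})_b\|$, and let $\gamma=\max_b\gamma_b$. If $\gamma\le\epsilon$, stop. Otherwise add to $\mathcal M$ any block of score $\gamma$. The quantity $\gamma_b^2$ is the loss reduction given by criterion (3) of [4].

### 2.2 Theoretical Guarantee and Its Proof

Let $\mathcal G_k$ be the set of input groups $I$ for which $(I,O_k)$ is good, and let $X_k$ be the concatenation of the $X_I$ with $I\in\mathcal G_k$. Define

$$\rho=\min_{k:\,\mathcal G_k\ne\emptyset}\lambda_{\min}(X_k^TX_k),\qquad 
\mu=\max_{(J,O_k)\text{ bad}}\ \max_{\substack{V\in\mathbb R^{|J|\times|O_k|}\\ \|V\|=1}}\ \sum_{I\in\mathcal G_k}\|(X_k^+X_JV)_I\|.\tag{2}$$

Here the subscript $I$ picks out rows, and empty sums and maxima are zero. If $\rho>0$, the good blocks are disjoint and $X_k^+=(X_k^TX_k)^{-1}X_k^T$. The number $\mu$ is the $(2,1)$ operator norm of $\tilde X_{\rm good}^+\tilde X_{\rm bad}$ for the design $\tilde X=\mathbf I_K\otimes X$ used in the proof in [4].

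Let $d$ be the largest number of entries in a block, and $s$ the total number of entries in the good blocks. Let $\tau^2$ and $\sigma^2$ be the largest diagonal entries of $\Sigma$ and of $C^{1/2}\Sigma C^{1/2}$, respectively. Thus $\sigma=1$ when $C=\Sigma^{-1}$.

**Theorem 1.** *Let $\mu<1$, $0<\rho\le1$ and $\eta\in(0,1/2)$. Suppose that*

$$\epsilon>\frac{\sigma\sqrt{2d\ln(2pK/\eta)}}{1-\mu}\qquad\text{and}\qquad\min_{b\in\mathcal M_{\rm good}}\|(\bar AC^{1/2})_b\|\ge\frac{2\epsilon}{\rho}.$$

*Then, with probability at least $1-2\eta$, MGOMP stops with $\mathcal M=\mathcal M_{\rm good}$ and*

$$\|A-\bar A\|_{\max}\le\tau\sqrt{2\ln(2s/\eta)/\rho}.$$

*Proof.* **The noise.** Let $\hat A$ and $\hat R$ be the fit and the residual for $\mathcal M_{\rm good}$. By (1), for $j\in O_k$, column $j$ of $\hat A-\bar A$ is $X_k^+E_j$ padded with zeros, and column $j$ of $\hat R$ is $(\mathbf I-X_kX_k^+)E_j$. Put

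$$N=\sqrt\rho\,(\hat A-\bar A)+X^T\hat R.\tag{3}$$

The first term vanishes off the good blocks, and the second vanishes on them. Since $E_j\sim N(0,\Sigma_{jj}\mathbf I)$, $\|X_k^+\|_{\rm op}\le\rho^{-1/2}$, and $X$ has unit columns, every entry of $N$ is a centered Gaussian of variance at most $\tau^2$. By the union bound, with probability at least $1-\eta$, any $q$ prescribed entries are all at most $\tau\sqrt{2\ln(2q/\eta)}$ in absolute value. Taking the $s$ good entries gives the required error bound for $\hat A$.

It remains to show that MGOMP stops at $\mathcal M_{\rm good}$ with probability at least $1-\eta$. For this we may assume $C=\mathbf I$ and $\tau=\sigma$, because absorbing $C^{1/2}$ into $Y$, $\bar A$ and $E$ changes neither block supports nor scores. Taking $q=pK$ shows that, with probability at least $1-\eta$, every block of $N$ has norm less than $(1-\mu)\epsilon$. On this event,

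$$\|(X^T\hat R)_b\|<(1-\mu)\epsilon\ \text{ for all }b,\qquad \|\hat A_b\|>\frac{2\epsilon}\rho-\frac\epsilon{\sqrt\rho}\ge\frac\epsilon\rho\ \text{ for good }b.\tag{4}$$

**The pursuit.** Suppose that $\mathcal M\subsetneq\mathcal M_{\rm good}$, and let $\mathcal U=\mathcal M_{\rm good}\setminus\mathcal M$. Let $D_k$ be the submatrix of $\hat A-A$ formed by the good blocks with output group $O_k$. Then

$$R_{O_k}=\hat R_{O_k}+X_kD_k.\tag{5}$$

Multiplying (5) by $X_k^T$ gives $H_k:=X_k^TR_{O_k}=X_k^TX_kD_k$. The norms of the row blocks of the $H_k$ are the good scores. These vanish on $\mathcal M$ by (1), while $A$ vanishes on $\mathcal U$. Hence

$$\sum_{b\in\mathcal U}\gamma_b^2=\sum_k\|X_k^TX_kD_k\|^2\ge\rho^2\sum_k\|D_k\|^2\ge\rho^2\sum_{b\in\mathcal U}\|\hat A_b\|^2>|\mathcal U|\,\epsilon^2.\tag{6}$$

So $\gamma>\epsilon$, and the procedure does not stop.

For a bad block $b=(J,O_k)$, multiplying (5) by $X_J^T$ gives $(X^TR)_b=(X^T\hat R)_b+(X_k^+X_J)^TH_k$. The last term has norm at most $\mu\gamma$, because its inner product with any $V$ of norm one is

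$$\sum_{I\in\mathcal G_k}\big\langle(X_k^+X_JV)_I,(H_k)_I\big\rangle\le\mu\gamma.$$

Thus $\gamma_b<(1-\mu)\epsilon+\mu\gamma<\gamma$, and the selected block lies in $\mathcal U$.

By induction the procedure reaches $\mathcal M_{\rm good}$. There $R=\hat R$, so it stops by (4). $\square$

Theorem 1 contains the bounds of [4]. The hypotheses there are

$$\epsilon>\frac{\sqrt{2pK\ln(2pK/\eta)}}{1-\mu}\qquad\text{and}\qquad\min_{b\in\mathcal M_{\rm good}}\|\bar A_b\|\ge\frac{\sqrt8\,\epsilon}\rho.$$

Suppose that $\sigma,\tau\le1$ and $C\succeq\frac12\mathbf I$. This holds in particular in the white noise model $\Sigma=C=\mathbf I$ to which [4] reduces. Since $d\le pK$, these hypotheses imply ours. We obtain exact selection and $\|A-\bar A\|_{\max}\le\sqrt{2\ln(2|\mathcal M_{\rm good}|/\eta)/\rho}$ with probability at least $1-2\eta$, where $|\mathcal M_{\rm good}|$ is understood as $s$.

### 2.3 Examples Fixing the Conventions

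We have fixed three conventions, and the statement in [4] fails without any one of them. In the examples below $X=\mathbf I_p$, $K=1$ and $\eta=0.1$, so $\rho=1$ and $\mu=0$. Unless stated otherwise, $\Sigma=C=1$.

**The noise scale must appear.** Take $p=1$, $\Sigma=\tau^2$ and $C=\tau^{-2}$. Fix $\epsilon$ and $\bar A$ satisfying the printed hypotheses, and let $\tau\to\infty$. The score tends in law to $|N(0,1)|$, so the good block is selected with limiting probability at most $\eta$. Moreover $\hat A-\bar A\sim N(0,\tau^2)$ admits no bound independent of $\tau$.

**The symbol $|\mathcal M_{\rm good}|$ must count coefficients.** Take a single good group of size $p$. Then $\|\hat A-\bar A\|_{\max}$ is the largest of $p$ independent $|N(0,1)|$ variables, which tends to infinity in probability as $p\to\infty$. Counting blocks would give a bound independent of $p$.

**The threshold must apply to the square root of the loss reduction.** Take the good group $\{1\}$ and the bad group $\{2,\dots,p\}$. The bad block offers a loss reduction distributed as $\chi^2_{p-1}$, whereas the printed hypothesis allows $\epsilon$ of order $\sqrt{p\ln p}$. Comparing $\epsilon$ with the loss reduction itself would select this block with probability tending to one.

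## 3 The Irrepresentability Constant with Several Outputs

### 3.1 Comparison of the Two Constants

The constant printed in [4], which we call $\mu_1$, is a $(2,1)$ operator norm computed from $X$ rather than from $\mathbf I_K\otimes X$. The unit ball of the $(2,1)$ norm is the convex hull of the unit vectors supported on one group. Hence $\mu_1$ is given by (2) with the matrix $V$ replaced by a unit vector $v\in\mathbb R^{|J|}$.

The following adaptation of Tropp's converse [9] shows that $\mu$ is the constant that governs MGOMP.

**Proposition 2.** *Let $\Sigma=C=\mathbf I$, $\rho>0$ and $\mu>1$. There is a matrix $B$, supported on $\mathcal M_{\rm good}$ and nonzero on every good block, with the following property. For $\bar A=tB$ and any fixed $\epsilon$, MGOMP selects a bad block at its first step with probability tending to one as $t\to\infty$.*

*Proof.* Let $(J,O_k)$ and $V$ attain $\mu$, and put $T=X_k^+X_JV$. Let $H$ have row blocks $T_I/\|T_I\|$, taken to be zero if $T_I=0$. Let $B$ equal $(X_k^TX_k)^{-1}H$ on the good blocks with output group $O_k$, and zero elsewhere.

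For the data $XB$, the initial good scores are at most $1$, while the score of $(J,O_k)$ is at least $\langle T,H\rangle=\mu>1$. A small perturbation makes every good block of $B$ nonzero and keeps a positive gap. Scaling by $t$ multiplies this gap by $t$, and the noise changes each score by at most $\|X^TE\|$, which does not depend on $t$. $\square$

The two constants differ by a bounded factor. This is a form of the little Grothendieck inequality, and we include its classical Gaussian proof (see [7, 8]).

**Proposition 3.** *We have $\mu_1\le\mu\le\sqrt{\pi/2}\,\mu_1$. If every bad block has a single row or a single column, then $\mu=\mu_1$.*

*Proof.* Restricting (2) to matrices $V$ of rank one gives $\mu_1$. This proves the first inequality and the last assertion.

Let $g$ be a standard Gaussian vector. If a matrix $B$ has singular values $\lambda_i$ with $\sum_i\lambda_i^2=1$, concavity of the square root gives

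$$\mathbb E\|Bg\|=\mathbb E\Big(\sum_i\lambda_i^2g_i^2\Big)^{1/2}\ge\sum_i\lambda_i^2\,\mathbb E|g_i|=\sqrt{2/\pi}.$$

By homogeneity, $\mathbb E\|Bg\|\ge\sqrt{2/\pi}\,\|B\|$ for every $B$. Therefore, for $\|V\|=1$,

$$\sqrt{2/\pi}\sum_I\|(X_k^+X_JV)_I\|\le\mathbb E\sum_I\|(X_k^+X_JVg)_I\|\le\mu_1\,\mathbb E\|Vg\|\le\mu_1.\qquad\square$$

Theorem 1 thus holds with the printed constant whenever only the inputs or only the outputs are grouped. In general it holds with $\sqrt{\pi/2}\,\mu_1$ in place of $\mu$, provided that $\mu_1<\sqrt{2/\pi}$.

### 3.2 Application: Counterexamples to the Printed Condition

Let $W\in\mathbb R^{m\times K}$ have unit rows $w_1,\dots,w_m$, and let $a>0$ satisfy $a^2W^TW\preceq\mathbf I$. Take $\Sigma=C=\mathbf I$, a single output group, and the design²

$$X=\begin{pmatrix}\mathbf I_m&aW\\0&(\mathbf I_K-a^2W^TW)^{1/2}\end{pmatrix}.$$

The first $m$ columns are good singleton groups, and the last $K$ columns form one orthonormal bad group. Using $V=\mathbf I_K/\sqrt K$ in (2), we find

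$$\rho=1,\qquad\mu_1=a\max_{\|v\|=1}\sum_i|\langle w_i,v\rangle|,\qquad\mu\ge\frac{am}{\sqrt K}.$$

**Five inputs and two outputs:** Let $w_1,w_2,w_3\in\mathbb R^2$ be at mutual angles of $120^\circ$, so that $W^TW=\frac32\mathbf I$, and let $a=0.49$. Then

$$\mu_1=a\max\|\pm w_1\pm w_2\pm w_3\|=2a=0.98,\qquad \mu\ge3a/\sqrt2>1.03.$$

Fix $\epsilon$ above the printed threshold, and take $\bar A=tB$ as in Proposition 2. For large $t$, every printed hypothesis of [4, Theorem 1] holds. Yet with probability tending to one, the bad block is selected, and it is never removed.

**Sharpness of $\sqrt{2/\pi}$:** We use the standard extremal example for the little Grothendieck inequality. Draw the $w_i$ independently and uniformly from the unit sphere of $\mathbb R^K$. For each unit $v$, almost surely,

$$\frac1m\sum_{i=1}^m|\langle w_i,v\rangle|\longrightarrow c_K:=\frac{\mathbb E|g_1|}{\mathbb E\|g\|}\qquad(m\to\infty),$$

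where $g$ is standard Gaussian in $\mathbb R^K$. The convergence is almost surely uniform in $v$, since these functions are $1$-Lipschitz on a compact set. Also $\sqrt K\,c_K\to\sqrt{2/\pi}$ as $K\to\infty$.

Given $c>\sqrt{2/\pi}$, choose $K$ and $\theta>1$ with $\theta\sqrt K\,c_K<c$, and put $a=\theta\sqrt K/m$. For large $m$ we have $a^2W^TW\preceq(\theta^2K/m)\mathbf I\preceq\mathbf I$, and we obtain a design with $\mu_1<c$ and $\mu\ge\theta>1$. By Proposition 2, no condition $\mu_1<c$ with $c>\sqrt{2/\pi}$ guarantees consistency.

## 4 Conclusion and Perspectives

The consistency of MGOMP follows from a union bound on the matrix (3) and from the identity (5), tested once against the good columns and once against the bad ones. For bounded block sizes and fixed $\mu$ and $\sigma$, the resulting threshold grows only as $\sqrt{\ln(pK)}$. When inputs and outputs are both grouped, irrepresentability has to be tested on matrices, and testing it on vectors can underestimate the constant by a factor approaching $\sqrt{\pi/2}$. A natural next case is that of precision estimates that couple different output groups, for which the normal equations no longer reduce to (1).

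## Footnotes

¹ Disjoint output groups are implicit in the assumption on $C$ in [4], and they are needed. If $p=1$, $K=3$, $C=\mathbf I$, and the three pairs of outputs all give good blocks, then any two blocks cover every coefficient and the third is never selected.

² The law of the procedure depends on $X$ only through $X^TX$. All our examples can therefore be given centered columns by embedding them isometrically in the orthogonal complement of the all-ones vector.
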